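# Learning the eigengap statistics of a covariance matrix takes $p^2/\log p$ samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accuracy of the eigenvectors of a sample covariance matrix is governed by the gaps between neighboring population eigenvalues. Ensemble-based error estimates replace these unknown gaps by a statistical law, usually that of the Gaussian orthogonal ensemble (GOE). We determine how much data is needed to learn this law. For $p$-dimensional Gaussian observations whose population spectrum obeys a local density bound, the distribution of the eigengaps, jointly with that of the eigenvector error coefficients, can be estimated consistently if and only if the sample size $n$ satisfies $n\log p/p^2\to\infty$. Estimating the individual gaps requires $n/p^2\to\infty$, so their statistics become accessible before the gaps themselves do. Below the threshold the loss of information is severe. Every spectrum in a fixed interval is indistinguishable from one with only $O(\sqrt{n\log p})$ distinct eigenvalues, and there are populations with GOE and with Poisson eigengaps that no test can tell apart. The estimator that works above the threshold needs only a fourth-moment condition on the data.

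*Keywords:* covariance matrix, eigengap, Wigner surmise, eigenvector error, minimax estimation.

## 1. Introduction

Spectral decompositions of covariance matrices are used throughout the natural and social sciences, and they are nearly always computed from a finite sample. How far the resulting eigenvectors can be trusted depends on the fine structure of the population spectrum, which is not observed.

Let $\mathbf x_1,\dots,\mathbf x_n$ be independent $N(0,\mathbf C)$ vectors in $\mathbb R^p$, and let $\lambda_1\le\dots\le\lambda_p$ be the eigenvalues of $\mathbf C$. For a simple eigenvalue and large $n$, the population and sample eigenvectors satisfy (Anderson, 2003)

$$
\mathbb E\|\mathbf u_i-\tilde{\mathbf u}_i\|^2\approx\frac{h_i}{n},\qquad h_i=\sum_{j\ne i}\frac{\lambda_i\lambda_j}{(\lambda_i-\lambda_j)^2}. \tag{1.1}
$$

The largest terms in $h_i$ come from the eigengaps

$$
s_i^-=\lambda_i-\lambda_{i-1},\qquad s_i^+=\lambda_{i+1}-\lambda_i ,
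$$

which are typically of order $1/p$ when the spectrum fills a bounded interval.

Taylor, Restrepo & Meyer (2016) proposed to study the distribution of $h_i$ over an ensemble rather than its individual values. Assuming that the population eigengaps follow the Wigner surmise for the GOE, they derived an approximate density for $h_i$ with an $h^{-2}$ tail. Their assumption was motivated by the GOE eigengaps seen in empirical covariance matrices (Plerou et al., 2002; Akemann et al., 2010). Those are eigengaps of *sample* matrices, however, and noise can create them. In the additive model, Gaussian noise that moves the eigenvalues by many spacings produces GOE statistics from any regular initial spectrum (Landon & Yau, 2017). This casts doubt on the sample eigengaps as evidence, but it does not rule out other uses of the data. We therefore ask when the population eigengap law, and with it the distribution of $h_i$, can be learned by any method at all.

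A sample eigenvalue fluctuates by about $n^{-1/2}$, so individual gaps are resolved only when $n\gg p^2$. We prove that the threshold for their statistics is instead

$$
n\asymp p^2/\log p. \tag{1.2}
$$

Our first main result bounds the total variation distance between two Gaussian models in which a group of population eigenvalues has been rearranged without changing its low moments. The bound is explicit and does not involve the rest of the spectrum. Our second main result uses it to show that eigengap statistics cannot be learned at or below (1.2). Our third main result is a consistent estimator above (1.2).

Earlier work on recovering a population spectrum concerns its overall shape (El Karoui, 2008; Kong & Valiant, 2017; Koltchinskii, 2024), as does work on spectral deconvolution (Maïda et al., 2020; Tarrago, 2020). The same holds for recent results, with logarithmic savings, on the spectrum of a quantum state (Pelecanos et al., 2026; Fanizza et al., 2026; Bakshi et al., 2026). A bound on the average eigenvalue error controls the eigengaps only if it is $o(1/p)$, which cannot be achieved unless $n\gg p^2$ (see Section 4). To our knowledge, neither side of (1.2) was previously known.

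Several ideas that we use are established. Pairing moment matching with unbiased estimation of polynomials is the method behind other logarithmic savings (Lepski et al., 1999; Valiant & Valiant, 2011; Wu & Yang, 2016). Unbiased estimators of $\operatorname{tr}\mathbf C^k$ were used by Li et al. (2014) and Kong & Valiant (2017). Products of matrix entries along cycles appear in expansions of spherical integrals (Maillard et al., 2019). We also use extremal configurations with fixed power sums (Arnold, 1986; Kostov, 1989) and a device from Markov's moment problem (Krein & Nudelman, 1977), and we prove the facts about them that we need.

Section 2 states the main results, and Section 3 applies them to matrix ensembles. Section 4 discusses their scope. The proofs are in the Appendices.

## 2. Main results

We describe the model in Section 2.1. Sections 2.2 and 2.3 contain the impossibility results, and Section 2.4 contains the matching positive result.

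### 2.1 Model specification and assumptions

Fix $0<a<b$. Unless stated otherwise, spectra $\lambda=(\lambda_1,\dots,\lambda_p)$ lie in $[a,b]$. We write $N_\lambda(I)$ for the number of eigenvalues in an interval $I$. We set $s_1^-=s_p^+=\infty$, and $h_i=\infty$ if $\lambda_i$ is multiple. The object to be learned is

$$
\nu_\lambda=\frac1p\sum_{i=1}^p\delta_{(\lambda_i,\;ps_i^-,\;ps_i^+,\;h_i/p^2)} ,
$$

a probability measure on the compact space $\mathbb X=[a,b]\times[0,\infty]^3$. It records the joint law of consecutive eigengaps and the law of the error coefficient in each part of the spectrum. We metrize $[0,\infty]$ through $t\mapsto t/(1+t)$, add the distances of the four coordinates, and let $d$ be the resulting Wasserstein-1 distance.

**Assumption 2.1.** For every interval $I$, we have $N_\lambda(I)\le M(p|I|+\log p)$.

We write $\mathcal R_M$ for the set of such spectra. The assumption allows multiple eigenvalues, holes and clusters, and it requires no limiting density. The term $\log p$ accommodates the clusters that independent eigenvalues produce.

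The next assumption is used only in Theorem 2(b). Let $\mathcal I_A$ be the partition of $[a,b]$ into $\lceil p/A\rceil$ equal intervals, which we call cells.

**Assumption 2.2.** For a bounded probability density $\rho$ on $[a,b]$, the sequence of spectra satisfies

$$
\lim_{A\to\infty}\limsup_{p\to\infty}\Delta_A(\lambda)=0,\qquad \Delta_A(\lambda)=\frac1p\sum_{I\in\mathcal I_A}\Big|N_\lambda(I)-p\int_I\rho\Big| .
$$

This is a law of large numbers over many spacings. It says nothing about how the eigenvalues are arranged within a few spacings.

Let $\mathbb P_\lambda$ be the law of the data $\mathbf X=[\mathbf x_1,\dots,\mathbf x_n]$ when $\mathbf C=\mathbf U\operatorname{diag}(\lambda)\mathbf U^T$ and $\mathbf U$ is Haar distributed on the orthogonal group. The law of the sample eigenvalues does not depend on $\mathbf U$. A bound on $\|\mathbb P_\lambda-\mathbb P_{\lambda'}\|_{\rm TV}$ therefore limits every procedure based on the sample eigenvalues, whatever the eigenvectors are. It also limits every other procedure in the worst case over $\mathbf U$.

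The minimax risk is

$$
R(n,p)=\inf_{\hat\nu}\ \sup_{\mathbf C:\ \lambda\in\mathcal R_M}\mathbb E\,d(\hat\nu,\nu_\lambda).
$$

Theorems 2(c) and 3 below show that, for every fixed $M\ge M_0(a,b)$ and as $p\to\infty$,

$$
\boxed{\,R(n,p)\to0\quad\text{if and only if}\quad \frac{n\log p}{p^2}\to\infty.\,} \tag{2.1}
$$

The letters $K$ and $c$ denote positive constants that may change from line to line and do not depend on $n$, $p$ or the spectrum.

### 2.2 Main result 1: Indistinguishability of spectra with matching moments

It is convenient to work with the reciprocals $\theta_i=1/\lambda_i$. For a multiset $T$ of $m$ real numbers, let $V_k(T)$ be the set of real multisets of size $m$ that have the same power sums of orders $1,\dots,k-1$ as $T$.

**Theorem 1.** *There is an absolute constant $K_0\ge2$ with the following property. Let $k$ be odd with $3\le k\le n$, and let $\lambda$ be any positive spectrum. Let $T$ consist of $m$ of the reciprocals $\theta_i$, all within distance $w$ of some $\theta_0>0$. Suppose that*

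$$
\varepsilon:=m^2\left(K_0\,\frac{w}{\theta_0}\sqrt{\frac nk}\right)^{k}<1 .
$$

*(i) The entries of every member of $V_k(T)$ lie within $m^{1/(k-1)}w\le\theta_0/2$ of $\theta_0$. Some member has at most $k-1$ distinct entries.*

*(ii) If $\lambda'$ is obtained by replacing $T$ with any member of $V_k(T)$, then $\|\mathbb P_\lambda-\mathbb P_{\lambda'}\|_{\rm TV}\le\varepsilon$.*

The proof is in Appendix A.

Take $k\approx\log p$ and let $w$ be a small multiple of $\sqrt{\log p/n}$. Then $\varepsilon$ is a negative power of $p$, and all windows of this width can be rearranged at once. The data thus reveal only about $\log p$ moments per window. A window holds about $p\sqrt{\log p/n}$ eigenvalues, and these two numbers balance at (1.2).

### 2.3 Main result 2: Eigengap statistics cannot be learned below the threshold

**Theorem 2.** *The following hold for large $p$.*

*(a) Let $n\ge2\log p$. For every spectrum $\lambda$ in $[a,b]$ there is a positive spectrum $\lambda^*$ with at most $K\sqrt{n\log p}$ distinct eigenvalues such that*

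$$
\max_i|\lambda_i-\lambda_i^*|\le K\sqrt{\frac{\log p}{n}},\qquad \|\mathbb P_\lambda-\mathbb P_{\lambda^*}\|_{\rm TV}\le\frac1p .
$$

*(b) Let $n=o(p^2/\log p)$, and let $\lambda,\lambda'$ be two sequences of spectra that satisfy Assumption 2.2 with the same $\rho$. By moving $o(p)$ eigenvalues of each, one can obtain $\mu,\mu'\in\mathcal R_M$, with $M$ depending only on $a$, $b$ and $\|\rho\|_\infty$, such that*

$$
d(\nu_\mu,\nu_\lambda)\to0,\qquad d(\nu_{\mu'},\nu_{\lambda'})\to0,\qquad \|\mathbb P_\mu-\mathbb P_{\mu'}\|_{\rm TV}\to0 .
$$

*(c) For $M\ge M_0(a,b)$ and all $n$,*

$$
R(n,p)\ge c\min\Big\{1,\ \frac{p}{\sqrt{n\log p}}\Big\}.
$$

*The same bound holds for estimating only the law of $ps_i^+$.*

The proof is in Appendix B.

Part (a) holds at every spectrum, so the difficulty is not confined to specially chosen examples. When $n=o(p^2/\log p)$, all but $o(p)$ of the eigengaps of $\lambda^*$ vanish. Part (b) says that any two kinds of local statistics with the same density can be confused. Part (c) excludes consistency when $n$ is any fixed multiple of $p^2/\log p$.

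### 2.4 Main result 3: Consistent estimation above the threshold

Here the data need not be Gaussian. We require only that

$$
\operatorname{Var}(\mathbf x^T\mathbf A\mathbf x)\le\kappa\|\mathbf A\|_F^2\quad\text{for all real symmetric }\mathbf A. \tag{2.2}
$$

Gaussian data satisfy (2.2) with $\kappa=2b^2$. It also holds for $\mathbf x=\mathbf C^{1/2}\mathbf z$ when the coordinates of $\mathbf z$ are independent and standardized, with bounded fourth moments.

**Theorem 3.** *Fix $a,b,M,\kappa$, and suppose that $n\log p/p^2\to\infty$. There is an estimator $\hat\nu$, computed from $n$ independent observations, such that $\mathbb E\,d(\hat\nu,\nu_\lambda)\to0$. The convergence is uniform over all mean-zero distributions that satisfy (2.2) and whose covariance spectrum $\lambda$ belongs to $\mathcal R_M$.*

The proof is in Appendices C and D.

The estimator does not try to locate individual eigenvalues. It approximates a local statistic by a polynomial in the entries of $\mathbf C$, estimates that polynomial without bias, and averages along the spectrum. Removing the bias inflates the variance by a factor of roughly $\exp(K\sqrt{\tau\log p})$, where $\tau=p^2/n$. Averaging reduces it by a factor of roughly $p$. The averaging wins when $\tau=o(\log p)$.

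## 3. Application of main results to matrix ensembles

### 3.1 GOE and Poisson populations

Let $\mathbf C=3\mathbf I+\mathbf W/\sqrt p$, where $\mathbf W$ is a GOE matrix with off-diagonal variance one. Let $\rho$ be its limiting semicircle density, and take $[a,b]=[1/2,6]$. Compare this with the ensemble whose eigenvalues are independent with density $\rho$. A gap below $s/p$ has probability of order $s^2$ in the first ensemble and of order $s$ in the second, so the two have different tails for $h_i$.

Both ensembles satisfy Assumption 2.1 with probability tending to one, and Assumption 2.2 with $\Delta_A$ replaced by its expectation. For independent eigenvalues this follows from binomial estimates. For the GOE, the even-numbered points in the union of independent spectra of sizes $p$ and $p+1$ form a spectrum of the Gaussian unitary ensemble (Forrester & Rains, 2001). Counts in the unitary ensemble are sums of independent Bernoulli variables, with mean $O(p|I|)$. This gives the required tail and variance bounds, and the mean GOE density converges locally uniformly to $\rho$ in the bulk (Mehta, 2004).

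By Theorem 3, GOE and Poisson eigengap statistics can be told apart when $n\gg p^2/\log p$. By Theorem 2(b), when $n\ll p^2/\log p$ there are populations of the two kinds for which the error probabilities of any test sum to at least $1-o(1)$. The two unmodified ensembles may still be distinguishable through their long-range fluctuations. The theorem shows that such evidence cannot establish the eigengap law.

### 3.2 Laplacians of regular graphs

The numerical model of Taylor et al. (2016) is the Laplacian of a random regular graph. For fixed degree at least three, its nonzero eigenvalues lie in a fixed interval $[a,b]\subset(0,\infty)$ with high probability (Friedman, 2008). Theorem 2(a) therefore applies on the complement of the constant vector, with no further information about the spectrum. When $n=o(p^2/\log p)$, the sample eigenvalues cannot distinguish this population from one in which almost every eigenvalue is multiple.

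### 3.3 Uncertainty quantification for eigenvectors

Let $\hat q\in[0,\infty]$ be an upper confidence bound for the median of $h_1,\dots,h_p$, computed from the sample eigenvalues. Suppose that it has coverage $1-\alpha$ for all spectra in $[a/2,2b]$. If $p\le n\le cp^2/\log p$, then more than half of the coefficients $h_i$ of the spectrum $\lambda^*$ in Theorem 2(a) are infinite. Hence

$$
\mathbb P_\lambda(\hat q=\infty)\ge1-\alpha-1/p\qquad\text{for every spectrum }\lambda\text{ in }[a,b].
$$

Requiring coverage only for simple spectra does not help, because the multiple eigenvalues of $\lambda^*$ can be split by arbitrarily small amounts. Above the threshold, Theorem 3 estimates the distribution of $h_i/p^2$ with no surmise about the eigengaps.

## 4. Discussion

A motivation for the ensemble approach is that the distribution of $h_i$ may be more accessible than its individual values. Our results make this precise for eigengaps. Consider diagonal covariance matrices whose eigenvalues come in pairs $c_j\pm t_j\delta/p$. Here the centers $c_j$ are equally spaced in the middle half of $[a,b]$, each $t_j$ is $0$ or $1$, and $\delta=c\min\{1,p/\sqrt n\}$. Changing one $t_j$ costs Kullback–Leibler divergence at most $Kn\delta^2/p^2\le1/2$. By Assouad's lemma, every estimator of the individual gaps has average error at least $c\delta/p$ on one of these matrices. The same then holds for the individual eigenvalues. Resolving either on the scale $1/p$ thus requires $n/p^2\to\infty$. By (2.1), passing to the distribution saves a factor of exactly $\log p$.

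The results have three limitations. First, the lower bounds concern unknown eigenvectors, and prior knowledge such as sparsity of $\mathbf C$ in a given basis can evade them. Second, the estimator in Theorem 3 is not designed for efficient computation, and we do not prove that it attains the rate in Theorem 2(c). Third, we do not know whether Assumption 2.1 can be dropped from Theorem 3, and we have not verified it for graph Laplacians.

## References

Akemann, G., Fischmann, J. & Vivo, P. (2010) Universal correlations and power-law tails in financial covariance matrices. *Physica A*, **389**, 2566–2579.

Anderson, T. W. (2003) *An Introduction to Multivariate Statistical Analysis*, 3rd ed. Wiley.

Arnold, V. I. (1986) Hyperbolic polynomials and Vandermonde mappings. *Funct. Anal. Appl.*, **20**, 125–127.

Bakshi, A., Singh, A. V. & Tan, X. (2026) Optimal spectrum estimation. arXiv:2609.30171.

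Davidson, K. R. & Szarek, S. J. (2001) Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. I, 317–366.

El Karoui, N. (2008) Spectrum estimation for large dimensional covariance matrices using random matrix theory. *Ann. Statist.*, **36**, 2757–2790.

Fanizza, M., O'Donnell, R. & Wadhwa, C. (2026) Spectrum estimation is almost as hard as tomography. arXiv:2607.29680.

Forrester, P. J. & Rains, E. M. (2001) Interrelationships between orthogonal, unitary and symplectic matrix ensembles. *MSRI Publ.*, **40**, 171–207.

Friedman, J. (2008) A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.*, **195**.

Hoeffding, W. (1948) A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, **19**, 293–325.

Koltchinskii, V. (2024) Estimation of trace functionals and spectral measures of covariance operators in Gaussian models. arXiv:2402.11321.

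Kong, W. & Valiant, G. (2017) Spectrum estimation from samples. *Ann. Statist.*, **45**, 2218–2247.

Kostov, V. P. (1989) On the geometric properties of Vandermonde's mapping and on the problem of moments. *Proc. Roy. Soc. Edinburgh A*, **112**, 203–211.

Krein, M. G. & Nudelman, A. A. (1977) *The Markov Moment Problem and Extremal Problems*. Amer. Math. Soc.

Landon, B. & Yau, H.-T. (2017) Convergence of local statistics of Dyson Brownian motion. *Comm. Math. Phys.*, **355**, 949–1000.

Lepski, O., Nemirovski, A. & Spokoiny, V. (1999) On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, **113**, 221–253.

Li, Y., Nguyen, H. L. & Woodruff, D. P. (2014) On sketching matrix norms and the top singular vector. *Proc. SODA*.

Maïda, M., Nguyen, T. D., Pham Ngoc, T. M., Rivoirard, V. & Tran, V. C. (2020) Statistical deconvolution of the free Fokker–Planck equation at fixed time. arXiv:2006.11899.

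Maillard, A., Foini, L., Lage Castellanos, A., Krzakala, F., Mézard, M. & Zdeborová, L. (2019) High-temperature expansions and message passing algorithms. *J. Stat. Mech.*, 113301.

Mehta, M. L. (2004) *Random Matrices*, 3rd ed. Elsevier.

Pelecanos, A., Spilecki, J., Tang, E. & Wright, J. (2026) The Keyl–Werner algorithm is not optimal for spectrum estimation. arXiv:2607.27117.

Plerou, V., Gopikrishnan, P., Rosenow, B., Amaral, L. A. N., Guhr, T. & Stanley, H. E. (2002) Random matrix approach to cross correlations in financial data. *Phys. Rev. E*, **65**, 066126.

Tarrago, P. (2020) Spectral deconvolution of unitarily invariant matrix models. arXiv:2006.09356.

Taylor, D., Restrepo, J. G. & Meyer, F. G. (2016) Ensemble-based estimates of eigenvector error for empirical covariance matrices. arXiv:1612.08804.

Valiant, G. & Valiant, P. (2011) Estimating the unseen. *Proc. STOC*.

Wu, Y. & Yang, P. (2016) Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory*, **62**, 3702–3720.

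# Appendices

## A. Derivation of main result 1

Let $f$ be a function of the data with $|f|\le1$. Averaging $f(\mathbf U\mathbf X)$ over $\mathbf U$ does not change its expectation under $\mathbb P_\lambda$, so we may assume that $f$ is rotation invariant. Let $F$ be its expectation under $N(0,\mathbf C)^{\otimes n}$, viewed as a function of $\mathbf C^{-1}$. Then $F$ is smooth and depends only on the eigenvalues $\theta_i$. The total variation distance is half the supremum, over $f$, of the difference between the two values of $F$.

### A.1 An elementary move

**Lemma A.1.** *Let $S$ be a set of $k$ indices, $3\le k\le n$, at which the $\theta_i$ are distinct, and let $\chi(z)=\prod_{i\in S}(z-\theta_i)$. Replace these $\theta_i$ by the roots of $\chi-t$. Then, for an absolute constant $K_1$,*

$$
\Big|\frac{dF}{dt}\Big|_{t=0}\le k\big(K_1\sqrt{n/k}\,\big)^k\prod_{i\in S}\lambda_i .
$$

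*Proof.* Write $\mathbf\Theta=\operatorname{diag}(\theta_i)$. Choose an ordering $i_1,\dots,i_k$ of $S$, put $i_{k+1}=i_1$, and let

$$
\mathbf H=\sum_{l=1}^k u_l\big(\mathbf e_{i_l}\mathbf e_{i_{l+1}}^T+\mathbf e_{i_{l+1}}\mathbf e_{i_l}^T\big).
$$

Expand the characteristic polynomial of the $S\times S$ block of $\mathbf\Theta+\mathbf H$ over permutations. Only the identity and the two traversals of the cycle give terms that are not divisible by some $u_l^2$. Hence

$$
\det(z-\mathbf\Theta-\mathbf H)_{S\times S}\equiv\chi(z)-2u_1\cdots u_k\pmod{u_1^2,\dots,u_k^2}. \tag{A.1}
$$

Since the roots of $\chi$ are simple, $F(\mathbf\Theta+\mathbf H)$ is a smooth function of the coefficients of this polynomial near $u=0$. Therefore, for every ordering,

$$
2\,\frac{dF}{dt}\Big|_{t=0}=\partial_{u_1}\cdots\partial_{u_k}F(\mathbf\Theta+\mathbf H)\Big|_{u=0}. \tag{A.2}
$$

The likelihood ratio of precision $\mathbf\Theta+\mathbf H$ to precision $\mathbf\Theta$ is

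$$
\Big(\frac{\det(\mathbf\Theta+\mathbf H)}{\det\mathbf\Theta}\Big)^{n/2}\exp\Big(-\sum_l u_l(\mathbf X\mathbf X^T)_{i_li_{l+1}}\Big).
$$

Let $\mathbf\Gamma$ consist of the rows $i\in S$ of $\mathbf X$, each divided by $\sqrt{\lambda_i}$. Under precision $\mathbf\Theta$ it is a standard Gaussian $k\times n$ matrix. Set

$$
\mathbf B=\mathbf\Gamma\mathbf\Gamma^T-n\mathbf I,\qquad \Pi=B_{i_1i_2}B_{i_2i_3}\cdots B_{i_ki_1}.
$$

By (A.1), the determinant factor adds only a constant to the mixed derivative of the likelihood ratio. That derivative has mean zero, so it equals $(-1)^k(\Pi-\mathbb E\Pi)\prod_{i\in S}\lambda_i$. Averaging (A.2) over the $k!$ orderings gives

$$
\Big|\frac{dF}{dt}\Big|_{t=0}\le\mathbb E|\bar\Pi|\prod_{i\in S}\lambda_i ,
$$

where $\bar\Pi$ is the average of $\Pi$ over orderings.

Let $\mathbf Z=\operatorname{diag}(\zeta_i)_{i\in S}$. Then $k!\,\bar\Pi$ is the coefficient of $\prod_i\zeta_i$ in $\operatorname{tr}(\mathbf Z\mathbf B)^k$. Extracting this coefficient by integration over $|\zeta_i|=1$ shows that $k!\,|\bar\Pi|\le k\|\mathbf B\|^k$.

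With probability at least $1-2e^{-s^2/2}$, all singular values of $\mathbf\Gamma$ lie within $\sqrt k+s$ of $\sqrt n$ (Davidson & Szarek, 2001). Since $k\le n$, this gives $\mathbb E\|\mathbf B\|^k\le(K\sqrt{nk})^k$. The lemma follows from $k!\ge(k/e)^k$. ∎

### A.2 Joining multisets with equal moments

Write $V=V_k(T)$. Since $k-1$ is even, every member of $V$ satisfies $\sum(\theta-\theta_0)^{k-1}\le mw^{k-1}$. Its entries therefore lie within $m^{1/(k-1)}w$ of $\theta_0$, and $\varepsilon<1$ gives

$$
m^{1/(k-1)}w\le m^{2/k}w\le\theta_0/K_0\le\theta_0/2 .
$$

In particular $V$ is compact, and the function $Q=\sum(\theta-\theta_0)^k$ satisfies $|Q|\le m^{3/2}w^k$ on $V$.

Call $k$ entries $z_1\ge\dots\ge z_k$ of a multiset *admissible* if $z_{2j}>z_{2j+1}$ for $1\le j\le(k-1)/2$. Call the multiset *terminal* if it has no admissible entries. A terminal multiset has at most $k-1$ distinct entries.

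For admissible entries, $\chi=\prod_l(z-z_l)$ is positive on each interval $(z_{2j+1},z_{2j})$. For small $t>0$, the polynomial $\chi-t$ has two roots in each of these intervals and one root above $z_1$. Its roots are thus real and simple. By Newton's identities, replacing the $z_l$ by these roots keeps the multiset in $V$ and increases $Q$ by $kt$. Integrating Lemma A.1, with $\lambda_i\le2/\theta_0$, gives

$$
|\Delta F|\le\beta\,\Delta Q,\qquad \beta=\Big(\frac{2K_1}{\theta_0}\sqrt{\frac nk}\Big)^k. \tag{A.3}
$$

Given $T'\in V$, maximize $Q$ over the nonempty compact set

$$
\{T''\in V:\ |F(T'')-F(T')|\le\beta\,(Q(T'')-Q(T'))\}.
$$

By (A.3), the maximizer $T^*$ is terminal. This proves (i), and it shows that $|F(T^*)-F(T')|\le2m^{3/2}w^k\beta$.

It remains to prove that $V$ has only one terminal member. Suppose that $T_1\ne T_2$ are both terminal, and put

$$
E(\theta)=\#\{z\in T_1:z>\theta\}-\#\{z\in T_2:z>\theta\}. \tag{A.4}
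$$

The $r$th power sums of $T_1$ and $T_2$ differ by $\int r\theta^{r-1}E(\theta)\,d\theta$. So the nonzero step function $E$ is orthogonal to all polynomials of degree at most $k-2$, and it changes sign at least $k-1$ times. Choose $t_1>\dots>t_k$ at which its signs alternate. After exchanging $T_1$ and $T_2$ if necessary, we have $E(t_1)<0$.

Since $E$ is integer valued, $E(t_{2j})-E(t_{2j-1})\ge2$. Hence $T_1$ has two entries in each interval $(t_{2j},t_{2j-1}]$. Since $E(t_k)<0=E(-\infty)$, it has a further entry in $(-\infty,t_k]$. These $k$ entries are admissible, which is a contradiction.

Any two values of $F$ on $V$ therefore differ by at most $4m^{3/2}w^k\beta$. This proves (ii) with $K_0=\max\{2,4K_1\}$. ∎

## B. Derivation of main result 2

We apply Theorem 1 to one window at a time and add the errors. There are at most $p$ nonempty windows. Since total variation distance is nondecreasing in $n$, we may increase $n$ whenever convenient.

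### B.1 Proof of part (a)

Let $k$ be the odd integer in $[\log p+1,\log p+3)$. Cover $[1/b,1/a]$ by consecutive windows of half-width $w=c\sqrt{k/n}$, with $K_0bc\le e^{-4}$. In each window $m\le p$, so $\varepsilon\le p^2e^{-4k}\le p^{-2}$.

Replace the reciprocals in each window by the multiset from Theorem 1(i). There are at most $K\sqrt{n/k}$ windows, so at most $K\sqrt{nk}$ distinct values remain. Since $m^{1/(k-1)}\le e$, each reciprocal moves by at most $(1+e)w$, and it stays above $1/(2b)$. This gives the bound on $\max_i|\lambda_i-\lambda_i^*|$. ∎

### B.2 Proof of part (b)

**Lemma B.1.** *Let $T_1,T_2$ be multisets of equal size in a compact interval $J$. Suppose that the function $E$ in (A.4) satisfies $|E|\le D$ for an integer $D\ge1$. Then there are multisets $Y_1,Y_2$ in $J$, of equal size at most $Dk$, such that $T_1\cup Y_2$ and $T_2\cup Y_1$ have the same power sums of orders $1,\dots,k-1$.*

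*Proof.* Consider the measurable functions $\tilde E:J\to[-D,D]$ whose moments of orders $0,\dots,k-2$ agree with those of $E$. By weak compactness, one of them maximizes the moment of order $k-1$. Its vector of $k$ moments lies on the boundary of the convex set of moment vectors of all functions bounded by $D$.

A supporting hyperplane gives a nonzero polynomial $q$ of degree at most $k-1$ with $\int_Jq\tilde E=D\int_J|q|$. Hence $\tilde E=D\operatorname{sign}q$ almost everywhere. Extended by zero, $\tilde E$ is an integer-valued step function of total variation at most $2Dk$.

Let $Y_1$ and $Y_2$ record its downward and upward jumps, with multiplicity. The function (A.4) for the pair $T_1\cup Y_2$, $T_2\cup Y_1$ is $E-\tilde E$, which is orthogonal to all polynomials of degree at most $k-2$. ∎

Put $\omega=p^2/(n\log p)\to\infty$. Increasing $n$, we may assume that $\omega\le\log p$. Choose $A=A_p\to\infty$ so slowly that $A\le\sqrt{\log\omega}$ and $\Delta_A(\lambda)+\Delta_A(\lambda')\to0$. Let $k$ be an odd integer nearest to $(\log p)/A$, and let $D=\lceil A(b-a)\|\rho\|_\infty\rceil$. Group the cells of $\mathcal I_A$ into windows of $\lceil\log p\rceil$ consecutive cells, the last window possibly being shorter. We modify the two spectra in three steps.

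1. In each cell $I$, delete eigenvalues until both spectra have $\min\{N_\lambda(I),N_{\lambda'}(I),\lfloor p\int_I\rho\rfloor\}$ of them. This removes $o(p)$ eigenvalues from each. If necessary, delete further pairs, one from each spectrum in a common cell, until the number removed is at least $Dk$ times the number of windows. That product is $O(p/A)$.

2. In each window, the reciprocals of the remaining eigenvalues satisfy the hypothesis of Lemma B.1, because the two counts agree in every cell and are at most $D$. Add the reciprocals of the points of $Y_2$ to the first spectrum and those of $Y_1$ to the second.

3. Restore the dimension to $p$ by adding the same equally spaced points of $[a,b]$ to both spectra.

Call the results $\mu$ and $\mu'$. They satisfy Assumption 2.1, because step 1 leaves at most $D$ points per cell and step 2 adds at most $Dk\le K\log p$ points per window.

Each window has $w\le KA\log p/p$. Theorem 1 therefore applies with

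$$
\varepsilon\le p^2\big(KA^{3/2}\omega^{-1/2}\big)^k\le p^2\omega^{-k/3}\le p^{\,2-\sqrt{\log\omega}/6}.
$$

Summing over the windows gives $\|\mathbb P_\mu-\mathbb P_{\mu'}\|_{\rm TV}\to0$.

Finally, we check that $d(\nu_\mu,\nu_\lambda)\to0$. The argument for $\mu'$ is identical. Let $Z$ be the multiset of old and new positions of the moved eigenvalues, so that $|Z|=o(p)$. All but $O(|Z|)$ of the other eigenvalues keep both of their gaps.

Now fix $A$. The cells of $\mathcal I_A$ with more than $2A(b-a)\|\rho\|_\infty$ eigenvalues of $\lambda$ hold at most $2p\Delta_A(\lambda)$ eigenvalues in total. Among the other cells, those that contain a point of $Z$, or are adjacent to a cell that does, hold $o(p)$ eigenvalues. For each remaining $\lambda_i$, either $h_i$ is infinite for both spectra, or $h_i/p^2$ changes by at most

$$
b^2\sum_{z\in Z}\big(p(\lambda_i-z)\big)^{-2}.
$$

These changes sum to at most $K|Z|/A=o(p)$. Let $p\to\infty$ and then $A\to\infty$. ∎

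### B.3 Proof of part (c)

We may assume that $n\ge p^2/\log p$. Take $k$ as in Section B.1, and set $m=4k$ and $\delta=c_1p/\sqrt{n\log p}$, where $c_1$ is a small constant.

Place $\lfloor p/m\rfloor$ groups of $m$ reciprocals at equally spaced centers in the middle half of $[1/b,1/a]$. Within a group, let the spacing be $\delta/p$. Put any remaining eigenvalues at $a$, and call this spectrum $\lambda$. Each group has half-width $w\le2k\delta/p$, so $w\sqrt{n/k}\le3c_1$. Theorem 1 thus applies with $\varepsilon\le p^{-2}$.

Obtain $\lambda'$ by replacing every group with the multiset from Theorem 1(i). The new groups stay within $2w$ of their centers, so both spectra belong to $\mathcal R_{M_0}$ for some $M_0(a,b)$. Moreover, $\|\mathbb P_\lambda-\mathbb P_{\lambda'}\|_{\rm TV}\le1/p$.

In $\lambda$, all but at most $m$ indices have $ps_i^+\ge a^2\delta$. In $\lambda'$, at least $3p/4-1$ indices have $s_i^+=0$. The two laws of $ps_i^+$ are therefore at distance at least $c\delta$. For any estimator, the two risks sum to at least $c\delta(1-1/p)$. ∎

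## C. Derivation of main result 3

Discarding observations if necessary, we assume that $\tau=p^2/n$ satisfies $1\le\tau=o(\log p)$. Write $y_i=p\lambda_i$, and let

$$
\xi_x=\sum_i\delta_{y_i-px}
$$

be the rescaled spectrum seen from $x\in[a,b]$. The statistical input is the following proposition, which is proved in Appendix D.

**Proposition C.1.** *Fix $\Omega>0$. Let $1\le m\le(\log p)^{3/4}$, and let $\psi:[a,b]\to[-1,1]$ be measurable. Let $g_1,\dots,g_m$ be entire functions, real on $\mathbb R$, with*

$$
|g_l(z)|\le\frac{e^{\Omega_l|\operatorname{Im}z|}}{1+|z|^2},\qquad \Omega_l\ge0,\quad\sum_l\Omega_l\le\Omega .
$$

*Then*

$$
F(\mathbf C)=\int_a^b\psi(x)\prod_{l=1}^m\operatorname{tr}g_l\big(p(\mathbf C-x)\big)\,dx
$$

*has an estimator with mean squared error at most $p^{-1+o(1)}$. The bound is uniform over these choices and over the distributions in Theorem 3.*

We call $\sum_l\Omega_l$ the bandwidth of the product.

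### C.1 Reduction to averages along the spectrum

It suffices to estimate $\int\phi\,d\nu_\lambda$, for each continuous $\phi$ on $\mathbb X$ and each $\epsilon>0$, with expected error at most $\epsilon$ for large $p$, uniformly over the model. Indeed, the probability measures on $\mathbb X$ form a compact metric space. So finitely many such integrals determine $\nu_\lambda$ to any prescribed accuracy. We take for $\hat\nu$ a measure that best fits their estimates, and we let the accuracy improve slowly with $p$.

Write $\phi_0(x)=\phi(x,0,0,\infty)$. The average $p^{-1}\sum_i\phi_0(\lambda_i)$ is estimated consistently from the eigenvalues of $\tilde{\mathbf C}=\mathbf X\mathbf X^T/n$. This follows from the Hoffman–Wielandt inequality, since (2.2) gives $p^{-1}\mathbb E\|\tilde{\mathbf C}-\mathbf C\|_F^2\le\kappa p/n\to0$.

The function $\phi-\phi_0$ is a uniform limit of continuous functions $\phi_1(x,s^-,s^+,h)$ that vanish whenever $s^\pm\le\delta$ and $h\ge a^2/\delta^2$, for some $\delta\in(0,1)$. Fix such a $\phi_1$.

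Call $i$ *exposed* if $ps_i^->\delta$ or $ps_i^+>\delta$. Any other index has $h_i/p^2\ge a^2/\delta^2$ and contributes nothing to $\int\phi_1\,d\nu_\lambda$. An interval of length $\ell$ contains at most $2(\ell/\delta+1)$ exposed $y_i$. Hence, for $L\ge1$,

$$
\frac1p\sum_{i\text{ exposed}}\ \sum_{j:\,|y_j-y_i|>L}\frac1{(y_i-y_j)^2}\le\frac{K}{\delta L}. \tag{C.1}
$$

Let $\varpi$ be a continuous probability density supported in $[-1,1]$. Let $\chi$ be a continuous cutoff with values in $[0,1]$, equal to $1$ on $[-L,L]$ and to $0$ outside $[-2L,2L]$. For a locally finite counting measure $\xi$ with atoms $\dots\le t_j\le t_{j+1}\le\dots$, define

$$
\Phi(x,\xi)=\sum_j\varpi(t_j)\,\phi_1\Big(x,\ t_j-t_{j-1},\ t_{j+1}-t_j,\ x^2\sum_{l\ne j}\frac{\chi(t_l-t_j)}{(t_l-t_j)^2}\Big).
$$

A gap to a missing neighbor is infinite. Only exposed atoms contribute, so $\Phi$ is bounded. It is continuous for the vague topology, because vague convergence of counting measures is local convergence of their atoms.

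If $\varpi(y_i-px)\chi(y_j-y_i)\ne0$, then $\lambda_i=x+O(1/p)$ and $\lambda_i\lambda_j=x^2(1+O(L/p))$. By (C.1) and the uniform continuity of $\phi_1$,

$$
\lim_{L\to\infty}\limsup_{p\to\infty}\sup_\lambda\Big|\int\phi_1\,d\nu_\lambda-\int_a^b\Phi(x,\xi_x)\,dx\Big|=0 .
$$

It therefore suffices to estimate $\int_a^b\Phi(x,\xi_x)\,dx$ for a continuous $\Phi$ with $|\Phi|\le1$.

### C.2 Polynomial approximation

Fix $\epsilon\in(0,1)$, and let $\gamma(z)=(z-\sin z)/z^3$. This function is entire, it is comparable to $(1+z^2)^{-1}$ on $\mathbb R$, and $|\gamma(z)|\le Ke^{|\operatorname{Im}z|}/(1+|z|^2)$. For $L\ge1$, put

$$
Z_L(x)=\frac1L\sum_i\gamma\Big(\frac{y_i-px}{L}\Big).
$$

We use three properties of these local densities.

- For $R\ge1$, we have $Z_L\le K_2RZ_{RL}$ with an absolute constant $K_2\ge1$.
- By Assumption 2.1, $Z_L\le KM$ when $L\ge\log p$.
- By the Hardy–Littlewood maximal inequality, $\{x:\sup_LZ_L(x)>T_0\}$ has Lebesgue measure at most $K/T_0$.

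Choose $T_0$ so that this measure is at most $\epsilon$ and so that $Z_L\le T_0$ for $L\ge\log p$.

The set $\mathcal K$ of counting measures with $\int\gamma\,d\xi\le16T_0$ is vaguely compact. Consider real functions $g$ whose Fourier transforms are smooth and compactly supported. The maps $\xi\mapsto\int g\,d\xi$ are continuous on $\mathcal K$, by the rapid decay of $g$. They separate its points, because such $g$ are dense in the real Schwartz space.

By the Stone–Weierstrass theorem, there is a polynomial $\Psi$ in $x$ and finitely many of these maps with $|\Psi-\Phi|\le\epsilon$ on $[a,b]\times\mathcal K$. It does not depend on $p$. For some constants $B$ and $\alpha$,

$$
|\Psi(x,\xi_x)|\le B\big(1+Z_1(x)/T_0\big)^\alpha\quad\text{for all }x. \tag{C.2}
$$

Clusters of eigenvalues can make $\Psi$ large. We suppress them with a polynomial cutoff that acts on many scales but has bounded bandwidth.

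Let $\vartheta$ be a large absolute integer, to be chosen below, and set

$$
R=\vartheta^{3/2},\qquad \Lambda=K_2R,\qquad v=\lceil2\sqrt\Lambda\,\rceil .
$$

Let $J$ be the least integer with $R^J\ge\log p$, and put $z_j=Z_{R^j}(x)/T_0$ for $0\le j\le J$. Then $z_j\le\Lambda z_{j+1}$ and $z_J\le1$.

Define a polynomial $f$ of degree less than $v$ by

$$
f(16\Lambda\sin^2\varphi)=\Big(\frac{\sin v\varphi}{v\sin\varphi}\Big)^2 .
$$

For large $\vartheta$, it satisfies $0\le f\le1$ on $[0,16\Lambda]$, $f\ge3/4$ on $[0,1]$, and $f\le1/4$ on $[16,16\Lambda]$. For an integer $\ell_0$, let $\ell_j=\ell_0\vartheta^j$ and

$$
q_j=\sum_{l>\ell_j/2}\binom{\ell_j}{l}f^l(1-f)^{\ell_j-l},\qquad Q(x)=\prod_{j=0}^Jq_j(z_j).
$$

On $[0,16\Lambda]$ we have $0\le q_j\le1$. Hoeffding's inequality for the binomial distribution gives

$$
q_j\ge1-e^{-\ell_j/8}\ \text{ on }[0,1],\qquad q_j\le e^{-\ell_j/8}\ \text{ on }[16,16\Lambda].
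$$

Chebyshev's bound on the growth of a polynomial gives $|q_j|\le(4\Lambda^u)^{v\ell_j}$ on $[0,16\Lambda^{u+1}]$ for $u\ge0$. There are three cases for $x$.

*Case 1: some $z_j$ exceeds $16$.* Take the largest such $j$, so that $j<J$. Then $z_i\le16\Lambda^{j+1-i}$ for $i\le j$, and the factors with $i>j$ lie in $[0,1]$. Thus

$$
|Q|\le\exp\Big(-\frac{\ell_j}{8}+v\ell_j\sum_{u\ge1}\vartheta^{-u}\log(4\Lambda^u)\Big)\le e^{-\ell_j/16}.
$$

The last inequality holds once $\vartheta$ is large, because $v=O(\vartheta^{3/4})$. This fixes $\vartheta$. By (C.2),

$$
|\Psi Q|\le B(1+16\Lambda^{j+1})^\alpha e^{-\ell_0\vartheta^j/16},
$$

which is at most $1$ for every $j$ when $\ell_0$ is large.

*Case 2: all $z_j\le16$.* Then $\xi_x\in\mathcal K$ and $0\le Q\le1$, so $|\Psi Q|\le2$.

*Case 3: all $z_j\le1$.* Then, in addition, $1-Q\le\sum_je^{-\ell_j/8}\le\epsilon$ when $\ell_0$ is large. Hence $|\Phi-\Psi Q|\le3\epsilon$.

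Case 3 holds outside a set of measure $\epsilon$. Consequently, for every $\lambda\in\mathcal R_M$,

$$
\int_a^b|\Phi(x,\xi_x)-\Psi(x,\xi_x)Q(x)|\,dx\le3(b-a+1)\epsilon. \tag{C.3}
$$

### C.3 Estimating the polynomial

Expand $\Psi Q$ into monomials in the traces. Each monomial has at most

$$
K+v\sum_{j\le J}\ell_j=O\big((\log p)^{2/3}\big)
$$

factors. The kernel of $z_j$ has bandwidth $R^{-j}$, so each monomial has bandwidth at most

$$
K+v\ell_0\sum_{j\ge0}\vartheta^{-j/2}.
$$

This bound does not depend on $p$.

After division by $K\log p$, each kernel satisfies the hypothesis of Proposition C.1. For the kernels in $\Psi$, this follows from the Paley–Wiener theorem. The absolute values of the coefficients of $q_j$ sum to at most $K^{\ell_j}$. So the absolute values of all coefficients in the expansion, including the normalizing factors, sum to $p^{o(1)}$.

Estimate each nonconstant monomial by Proposition C.1. By Minkowski's inequality, the resulting estimator of $\int_a^b\Psi Q\,dx$ has root mean squared error $p^{-1/2+o(1)}$. Together with (C.3), this proves Theorem 3. ∎

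## D. Variance of the polynomial estimators

We now prove Proposition C.1. Let $\mathbf G$ be a complex symmetric matrix whose coordinates, in an orthonormal basis of the real symmetric matrices, are independent standard complex Gaussians. Then

$$
\mathbb E\,G_{ij}\overline{G_{kl}}=\tfrac12(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}).
$$

The law of $\mathbf G$ is invariant under real orthogonal conjugation and under multiplication by a phase. Put $\sigma^2=2\kappa/n$.

### D.1 Reduction to a Gaussian integral

**Lemma D.1.** *Every real polynomial $P$ on symmetric matrices, of degree at most $n/2$, has an unbiased estimator $\hat P$ with*

$$
\operatorname{Var}\hat P\le\mathbb E\,|P(\mathbf C+\sigma\mathbf G)-P(\mathbf C)|^2 .
$$

*Proof.* Write each homogeneous part of $P$ as a symmetric multilinear form. Evaluate it at the matrices $\mathbf x_t\mathbf x_t^T$ for distinct indices $t$, and average over all choices of indices. The sum of these averages is $\hat P$.

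Write $P(\mathbf C+\mathbf H)=\sum_rP_r(\mathbf H,\dots,\mathbf H)$ with symmetric multilinear forms $P_r$, and let $\mathbf Z_t=\mathbf x_t\mathbf x_t^T-\mathbf C$. Then

$$
\hat P-P(\mathbf C)=\sum_{r\ge1}\binom nr^{-1}\sum_{t_1<\dots<t_r}P_r(\mathbf Z_{t_1},\dots,\mathbf Z_{t_r}).
$$

This is the decomposition of Hoeffding (1948), and its terms are orthogonal. By (2.2), the covariance operator of $\mathbf Z_t$ is at most $\kappa$ times the identity. Hence $\mathbb E\,P_r(\mathbf Z_1,\dots,\mathbf Z_r)^2\le\kappa^r\|P_r\|^2$, with the Hilbert–Schmidt norm.

For $r\le n/2$ we have $\binom nr^{-1}\le r!\,(2/n)^r$. Also, $\mathbb E|P_r(\mathbf G,\dots,\mathbf G)|^2=r!\,\|P_r\|^2$. Finally, terms of different degrees in $\mathbf G$ are orthogonal, by phase invariance. ∎

The function $F$ in Proposition C.1 is entire, and $|F(\mathbf A)|\le(b-a)p^me^{\Omega p\|\mathbf A\|}$ for complex symmetric $\mathbf A$. Let $P$ be its Taylor polynomial at $0$ of degree $N=\lfloor n/2\rfloor$. Cauchy's estimate for $t\mapsto F(t\mathbf A)$ on $|t|=2$ gives

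$$
|F(\mathbf A)-P(\mathbf A)|\le2^{-N}(b-a)p^me^{2\Omega p\|\mathbf A\|}.
$$

At $\mathbf A=\mathbf C$, and in $L^2$ at $\mathbf A=\mathbf C+\sigma\mathbf G$, this is at most $2^{-N}e^{Kp\log p}$, by Gaussian concentration of $\|\mathbf G\|_F$. This error is negligible, since $N\ge p^2/\log p$ for large $p$.

We use $\hat P$ as the estimator. Expand $F(\mathbf C+\mathbf H/p)=\sum_rF_r(\mathbf H)$ into homogeneous parts. By Lemma D.1 and phase invariance, it remains to show that

$$
\sum_{r\ge1}(2\kappa\tau)^r\,\mathbb E|F_r(\mathbf G)|^2\le p^{-1+o(1)}. \tag{D.1}
$$

By orthogonal invariance, we may take $p\mathbf C=\mathbf Y=\operatorname{diag}(y_i)$.

### D.2 A bound for sums over cycles

Let $\pi$ be a permutation of $\{1,\dots,r\}$ with at most $m$ cycles. For $\mathbf i\in\{1,\dots,p\}^r$, write

$$
G_{\mathbf i}=\prod_{t=1}^rG_{i_ti_{\pi(t)}},\qquad W(\mathbf i)=\prod_{t=1}^r\big(1+2\,\#\{t'<t:\ i_{t'}=i_t\}\big).
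$$

**Lemma D.2.** *For any complex coefficients $\alpha(\mathbf i)$,*

$$
\mathbb E\Big|\sum_{\mathbf i}\alpha(\mathbf i)G_{\mathbf i}\Big|^2\le m!\,(2r)^m\sum_{\mathbf i}|\alpha(\mathbf i)|^2\,W(\mathbf i).
$$

*For nonnegative vectors $u_1,\dots,u_r\in\mathbb R^p$,*

$$
\sum_{\mathbf i}W(\mathbf i)\prod_tu_t(i_t)\le\prod_t\big(\|u_t\|_1+2r\|u_t\|_\infty\big).
$$

*Proof.* The matrix $\mathbb E\,G_{\mathbf i}\overline{G_{\mathbf j}}$ is symmetric with nonnegative entries. For the first inequality, it therefore suffices to bound its row sums by $m!\,(2r)^mW(\mathbf i)$.

Consider the graph with vertices $1,\dots,r$ and edges $(t,\pi(t))$. Each vertex $t$ has two half-edges, both of which we label $i_t$. By Wick's formula, the row sum equals $2^{-r}$ times the number of permutations of the half-edges with two properties:

- edges are mapped to edges;
- the two half-edges at each vertex are mapped to half-edges with equal labels.

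Such a permutation determines a perfect matching of the half-edges that respects labels. If label $j$ occurs $m_j$ times in $\mathbf i$, there are $\prod_j(2m_j-1)!!=W(\mathbf i)$ such matchings. Two permutations with the same matching differ by an automorphism of the graph, acting on half-edges. The graph is a union of at most $m$ cycles, so there are at most $m!\,(2r)^m$ automorphisms.

For the second inequality, sum successively over $i_r,i_{r-1},\dots,i_1$. ∎

### D.3 Summing the expansion

Fix $r\ge1$ and $\eta\ge1$. Let $\mathcal C$ be the positively oriented boundary of the strip $|\operatorname{Im}\zeta|\le\eta$. The part of $\operatorname{tr}g_l(\mathbf Y+\mathbf H-y)$ of degree $r_l\ge1$ in $\mathbf H$ is

$$
\frac1{2\pi i}\int_{\mathcal C}g_l(\zeta)\operatorname{tr}\big[\mathbf R(\mathbf H\mathbf R)^{r_l}\big]\,d\zeta,\qquad \mathbf R=(y+\zeta-\mathbf Y)^{-1}.
$$

We have $\int_{\mathcal C}|g_l|\,|d\zeta|\le2\pi e^{\Omega_l\eta}$ and $\|\mathbf R\|\le1$. By Assumption 2.1, the part of degree zero is at most $K\log p$ in absolute value.

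The polynomial $F_r$ is a sum over at most $2^{r+m}$ decompositions $r=r_1+\dots+r_m$. In each term, take the contour integrals outside the integral over $y=px$. Their total weight is at most $e^{\Omega\eta}$. What remains has the form $\sum_{\mathbf i}\alpha(\mathbf i)G_{\mathbf i}$, where $\pi$ has cycles of the nonzero lengths $r_l$ and

$$
|\alpha(\mathbf i)|\le\frac{(K\log p)^m}{p}\int_{pa}^{pb}\prod_{t=1}^r\frac{1}{|y+\zeta_t-y_{i_t}|}\,dy,\qquad \zeta_t\in\mathcal C .
$$

Put $u_1(i)=|y+\zeta_1-y_i|^{-1}$, and $u_t(i)=|y+\zeta_t-y_i|^{-2}$ for $t\ge2$. Since $\int_{pa}^{pb}u_1(i)\,dy\le K\log p$, the Cauchy–Schwarz inequality gives

$$
|\alpha(\mathbf i)|^2\le\frac{(K\log p)^{2m+1}}{p^2}\int_{pa}^{pb}\prod_tu_t(i_t)\,dy .
$$

The factor $p^{-2}$, against an interval of length $O(p)$, is the gain from averaging along the spectrum.

Apply Assumption 2.1 to intervals of length $1$ for $u_1$, and to intervals of length $\eta$ for the other $u_t$. This gives

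$$
\|u_1\|_1+2r\|u_1\|_\infty\le Kr\log^2p,
$$

$$
\|u_t\|_1+2r\|u_t\|_\infty\le K\,\frac{\eta+\log p+r}{\eta^2}\qquad(t\ge2).
$$

Now choose $\eta=K_3\sqrt{\tau(\log p+r)}$. Since $1\le\tau\le\log p$, we have $\eta\le K_3(\log p+r)$. For a large enough constant $K_3$, therefore,

$$
2\kappa\tau\big(\|u_t\|_1+2r\|u_t\|_\infty\big)\le\frac1{100}\qquad(t\ge2).
$$

Minkowski's inequality and Lemma D.2 now yield

$$
(2\kappa\tau)^r\,\mathbb E|F_r(\mathbf G)|^2\le\frac{(Km\log p)^{Km}}{p}\;r^{m+1}\,25^{-r}\,e^{2\Omega\eta}.
$$

We have $r^{m+1}\le(m+1)!\,e^r$ and

$$
2\Omega\eta\le2\Omega K_3\sqrt{\tau\log p}+\Omega^2K_3^2\tau+r .
$$

Since $e^2<25$, the series in (D.1) converges, and its sum is at most

$$
\frac{(Km\log p)^{Km}}{p}\,\exp\big(K\sqrt{\tau\log p}+K\tau\big).
$$

This is $p^{-1+o(1)}$, because $m\le(\log p)^{3/4}$ and $\tau=o(\log p)$. Proposition C.1 follows. ∎
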